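# The Tight Simultaneous Approximation Ratio for Submodular Maximization with Sufficiently Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\alpha_k$ be the largest $\alpha$ such that any $k$ nonnegative submodular functions admit a random set achieving, in expectation, an $\alpha$ fraction of each optimum. Du, Li, Xiu and Xu determined the corresponding ratio for symmetric functions. Without symmetry they proved $\alpha_k\ge\max\{1/k,\,2^{k-2}/(2^k-1)\}$ and asked for the tight value when $k\ge4$. We determine $\alpha_k$ exactly for all sufficiently large $k$. In that range directed cut functions are the worst case, and the ratio is given by an explicit linear program with seven equality constraints. It satisfies
$$\alpha_k=\frac14+\frac1{4(2^k-3)}+(1+o(1))\,k^2\,2^{-(5k+1)/2}.$$
For every $k\ge4$ we also improve the existence bound and give an explicit non-existence bound.

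**Keywords** Multi-criteria · Submodular function maximization · Directed cut · Existence

## 1 Introduction

Let $X$ be a finite set. A function $f:2^X\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq X$. It is *symmetric* if every set has the same value as its complement. For nonnegative submodular functions $f_1,\dots,f_k$, consider
$$(P):\quad \max_{S\subseteq X}\{f_1(S),\dots,f_k(S)\}.$$
Let $S_i^*$ be a maximizer of $f_i$.

### 1.1 The Simultaneous Approximation Ratio

**Definition 1.1** ([10]) A random set $S$ is an *$\alpha$-randomized solution* of $(P)$ if $\mathbf Ef_i(S)\ge\alpha f_i(S_i^*)$ for every $i$.

Let $\alpha_k$ be the largest $\alpha$ for which every instance with $k$ criteria has such a solution. Define $\alpha_k^{\rm cut}$ in the same way for $k$-criteria MAX-DI-CUT, where each $f_i$ is the cut function of a digraph with nonnegative weights. Then $\alpha_k\le\alpha_k^{\rm cut}$.

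### 1.2 Our Contributions

Put $N=2^k-2$, $m=2^k-2k-2(k-2)^2$, $\tau=2^{-(k+1)/2}$, and
$$\epsilon(t)=\frac1{N-1}+\frac{4(k-1)(k-2)}{(N-1)(N-2)}\,t,\qquad \beta(t)=\frac{(k-2)(N-2k)}{N-2}\,t .$$
Let $\Gamma$ be the set of integer triples $(J,D,W)$ such that
$$J\in\{0,1\},\quad D\text{ is even},\quad JD=0,\quad |D|\le2k,\quad |W|\le kN,\quad W\equiv k(D+2J+2)\pmod 4 .$$
Let $t_k$ be the largest $t\ge0$ for which some probability distribution on $\Gamma$ satisfies
$$\begin{aligned}
&\mathbf EJ=\beta(t),\qquad \mathbf ED=-2kt,\qquad \mathbf EW=0,\qquad \mathbf E[DW]=2kmt,\\
&\mathbf ED^2=2k(1+\epsilon(t))-4k(k-2)t,\qquad \mathbf EW^2=km(1+\epsilon(t)).
\end{aligned}\tag{1.1}$$
This is a linear program in $t$ and the probabilities.

**Theorem 1.2** *There is $k_0$ such that, for every $k\ge k_0$,*
$$\alpha_k=\alpha_k^{\rm cut}=\frac{2^k-2}{4(2^k-3)}+\frac{(k-1)(k-2)}{(2^k-3)(2^k-4)}\,t_k .$$
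*Moreover, $t_k=\tau-(k-2)\tau^2+O(k^2\tau^3)$.*

For large odd $k$ we solve the program: $t_k$ is the root of one explicit linear equation (Proposition 4.11). We do not compute $k_0$. For every $k\ge4$, Theorems 3.1 and 3.2 give
$$\frac14+\frac1{4(2^k-3)}\le\alpha_k\le\alpha_k^{\rm cut}\le\frac14+\frac1{4(2^k-2k-3)} .$$

**Table 1** Bounds on $\alpha_k$ for small $k$

| $k$ | Existence in [10] | Existence here | Non-existence above |
|---|---|---|---|
| 4 | 0.266667 | $7/26\approx0.269231$ | $185/674\approx0.274481$ (from [10]) |
| 5 | 0.258065 | $15/58\approx0.258621$ | $5/19\approx0.263158$ |
| 6 | 0.253968 | $31/122\approx0.254098$ | $25/98\approx0.255102$ |
| 7 | 0.251969 | $63/250=0.252$ | $28/111\approx0.252252$ |

### 1.3 Background and Main Ideas

The expected value of a directed cut depends only on the first two moments of the random set. We identify the optimal moments, and (1.1) records the integrality conditions that they must meet.

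Two moments do not control a general submodular function. Chekuri, Ueltzen and Vondrák [7] show that even pairwise independence guarantees no constant ratio. We therefore use a stability argument. A submodular function can be far from affine on the two sides of its optimum only if the uniform distribution earns a comparable surplus. We realize the optimal moments by a distribution that keeps almost all of this surplus.

### 1.4 Prior and Related Results

Simultaneous approximation goes back to Stein and Wein [17]. Angel, Bampis and Gourvès [3] applied it to bi-criteria MAX-CUT.

The closest work is that of Du, Li, Xiu and Xu [10]. They proved that $2^{k-1}/(2^k-1)$ is tight for symmetric functions. In general they proved $\alpha_k\ge\max\{1/k,2^{k-2}/(2^k-1)\}$, with equality for $k\le3$, and they reported the computer-aided value $\alpha_4^{\rm cut}=185/674$. They left open both $\alpha_k$ for $k\ge4$ and $\alpha_k^{\rm cut}$ for $k\ge5$. We know of no later improvement. Theorem 1.2 answers both questions for all but finitely many $k$.

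A second line of work concerns large directed cuts and covers by directed cuts [1, 2, 15]. We borrow the labelling of vertices by subsets of $\{1,\dots,k\}$ used in [2, 15], and the standard device of a random bisection. The integrality inequalities in our non-existence proof are in the spirit of hypermetric inequalities [9]. For functions that are nearly affine in a single set argument, see [12].

The multi-objective algorithms of [4, 8] use a different benchmark, namely values that are attainable together.

Section 2 collects preliminaries. Section 3 gives the explicit bounds, Sect. 4 proves Theorem 1.2, and Sect. 5 concludes.

## 2 Preliminaries

We identify a set $S$ with the sign vector $s$ that equals $1$ exactly on $S$. The multilinear extension of $f$ to $[-1,1]^X$ is denoted by $F$. We also call such an extension submodular when $f$ is. Matrix norms are Frobenius norms.

Asymptotic notation refers to $k\to\infty$ and is uniform over all functions. The symbol $\tilde O$ hides a fixed power of $k$, and $o(\Delta)$ means $o(1)\Delta$.

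Let $V$ be the family of the $N$ nonempty proper subsets of $[k]=\{1,\dots,k\}$, and let $A_i=\{x\in V:i\in x\}$. The *level* $V_j$ consists of the $n_j=\binom kj$ sets of size $j$. For $k\ge4$ put $M=V_2\cup\dots\cup V_{k-2}$ and $n=|M|=N-2k$.

### 2.1 Tools for the Existence Results

**Fact 2.1** *Let $f$ be submodular on $2^X$.*

1. *$F$ is concave along nonnegative directions* [6].
2. *Partition $X$ into cells, and choose independently in each cell a uniform subset of prescribed size. Then $\mathbf Ef(s)\ge F(\mathbf Es)$.*
3. *Some affine function $\ell\le f$ agrees with $f$ at $\emptyset$ and $X$* [11].
4. *If $f\ge0$, then $\max f\le4F(0)$* [13].
5. *If $f\ge0$ and a random set $T$ contains each element with probability at most $\eta$, then $\mathbf Ef(T)\ge(1-\eta)f(\emptyset)$* [5].

For part 2, the mean of a submodular function over the $a$-subsets of a cell is concave in $a$. Apply Jensen's inequality to a binomial $a$, one cell at a time.

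**Lemma 2.2** *Let $g$ be submodular with $0\le g\le\Delta$. Suppose a set $T$ jumps to sets $T'$ at rates $r(T')\ge0$, and each element changes at total rate at most $\eta$. Then $\sum_{T'}r(T')(g(T')-g(T))\ge-2\eta\Delta$.*

*Proof* By scaling, assume the rates sum to one. Submodularity gives
$$g(T')-g(T)\ge[g(T\cup T')-g(T)]+[g(T\cap T')-g(T)].$$
Apply Fact 2.1(5) to $S\mapsto g(T\cup S)$ and to $S\mapsto g(T\setminus S)$. □

For a partition $X=A\cup B$, write points of the cube as $(p,q)\in[-1,1]^A\times[-1,1]^B$. A function is *bi-affine* if it is affine in each of $p$ and $q$.

**Lemma 2.3** *Let $f$ be submodular, and put*
$$\sigma=F(0)-\tfrac14\big(f(\emptyset)+f(A)+f(B)+f(X)\big),\qquad\Delta=16\sigma .$$

(i) *We have $\sigma\ge0$. Every section $F(\cdot,q)$ or $F(p,\cdot)$ is the sum of an affine part and a submodular remainder with values in $[0,\Delta]$.*

(ii) *Let $Y_A\subseteq\mathbb R^A$ and $Y_B\subseteq\mathbb R^B$ be subspaces of dimension at most $r$, where $r\ge1$. There is a bi-affine $h$ such that $|F-h|=O(r^2\Delta)$ at every point $(p,q)$ of the cube with $p\in Y_A$, or $\|p\|_2\le1$, or $q\in Y_B$.*

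*Proof* (i) The functions $\varphi_1=F(0,\cdot)$ and $\varphi_2=\frac12(F(\mathbf 1,\cdot)+F(-\mathbf 1,\cdot))$ are submodular, and $\varphi_1\ge\varphi_2$. Take $\ell_2\le\varphi_2$ from Fact 2.1(3). Then $\varphi_1-\ell_2$ is nonnegative and submodular, with value $\sigma$ at $0$. Hence $\sigma\ge0$, and $\varphi_1-\varphi_2\le4\sigma$ by Fact 2.1(4).

Now take $\ell\le F(\cdot,q)$ from Fact 2.1(3). The remainder has value $\varphi_1(q)-\varphi_2(q)$ at $0$, so it is at most $16\sigma$ everywhere. The other sections are treated in the same way.

(ii) We subtract three bi-affine functions in turn. Each subtraction preserves (i).

First, let $a(p,\cdot)$ be the affine part of $F(p,\cdot)$. With $s$ uniform on $\{\pm1\}^A$, put
$$G_1(p,q)=F(p,q)-\mathbf E[(1+\langle p,s\rangle)\,a(s,q)].$$
For fixed $q$, the function $a(\cdot,q)$ is within $\Delta$ of the affine part $\ell$ of $F(\cdot,q)$. Also $\mathbf E[(1+\langle p,s\rangle)\ell(s)]=\ell(p)$. Thus $G_1=O(\Delta)$ when $\|p\|_2\le1$.

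Second, take an Auerbach basis $v_1,v_2,\dots$ of $Y_A$ for the maximum norm. That is, the vectors and their coordinate functionals all have norm one. Let $p'$ be the orthogonal projection of $p$ onto $Y_A$, and let $c_i(p)$ be the coordinates of $p'$. Put $v_0=0$ and $c_0=1-\sum_{i\ge1}c_i$. With $a_i$ the affine part of $G_1(v_i,\cdot)$, set
$$G_2(p,q)=G_1(p,q)-\sum_{i\ge0}c_i(p)a_i(q).$$
If $p\in Y_A$ or $\|p\|_2\le1$, then $p'$ lies in the cube and $\sum|c_i(p)|\le2r+1$. So (i) gives
$$G_2(p,q)=G_1(p,q)-G_1(p',q)+O(r\Delta)=O(r\Delta).$$

Third, repeat the second step for $Y_B$, this time extending the coordinate functionals to $\mathbb R^B$ with norm one by the Hahn–Banach theorem. The resulting function is $O(r\Delta)$ for $q\in Y_B$. At any $p$, the subtracted function is at most $(2r+1)(\max_q|G_2(p,q)|+\Delta)$ in absolute value. This proves (ii). □

**Lemma 2.4** *Suppose a random $S\subseteq V$ satisfies $\mathbf Ef(S)\ge\alpha f(A_i)$ for every $i$ and every nonnegative submodular $f$ on $2^V$. Then $\alpha_k\ge\alpha$.*

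*Proof* Label $v\in X$ by $\{i:v\in S_i^*\}$. Let $\hat S$ consist of the elements whose label is in $S\cup\{[k]\}$. Then $S\mapsto f_i(\hat S)$ is nonnegative and submodular, and $\hat A_i=S_i^*$. □

### 2.2 Tools for the Non-existence Results

For a random $s\in\{\pm1\}^V$ write $b_x=\mathbf Es_x$ and $c_{xy}=\mathbf E[s_xs_y]$. Then
$$4\Pr[x\in S,\ y\notin S]=1+b_x-b_y-c_{xy}.\tag{2.1}$$

**Lemma 2.5** *There is a random $s\in\{\pm1\}^V$ with $b_x-b_y-c_{xy}\ge4\alpha_k^{\rm cut}-1$ whenever $x\not\subseteq y$. It can be chosen so that $b$ is constant on levels and $b_{[k]\setminus x}=-b_x$.*

*Proof* Consider the digraph on $V$ with an arc $(x,y)$ whenever $x\not\subseteq y$. Suppose the first assertion fails. By (2.1) and the minimax theorem, there are arc weights of total one for which every directed cut weighs less than $\alpha_k^{\rm cut}$.

Assign each arc $(x,y)$ to a criterion $i\in x\setminus y$. The set $A_i$ cuts all arcs of criterion $i$, so the $k$ optima sum to one. An $\alpha_k^{\rm cut}$-randomized solution would then have expected total weight at least $\alpha_k^{\rm cut}$, a contradiction.

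The inequalities are preserved by permutations of $[k]$ and by the map $s_x\mapsto-s_{[k]\setminus x}$. Averaging gives the second assertion. □

For distinct $x,y\in V$, put $\operatorname{cp}(x,y)=1$ if one contains the other, and $\operatorname{cp}(x,y)=-1$ otherwise. Sums over $x\ne y$ run over ordered pairs.

**Lemma 2.6** *For $k\ge4$ and $b\in\mathbb R^M$, we have $\sum_{x\ne y}\operatorname{cp}(x,y)|b_x-b_y|\le0$. For large $k$, this sum is at most $-\frac13\sum_{x\ne y}|b_x-b_y|$.*

*Proof* By integrating over thresholds, it suffices to treat the indicator of a set $T\subseteq M$ with $|T|\le n/2$. An element of $V_j\subseteq M$ is comparable with
$$2^j+2^{k-j}-k-4\le2^{k-2}-k\le n/4$$
other elements of $M$. So at most half of the $|T|(n-|T|)$ separated pairs are comparable, and at most a third are if $|T|\le n/4$. If $|T|>n/4$, the fraction is $o(1)$, because there are at most $3^k$ comparable pairs in all. □

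## 3 Explicit Existence and Non-existence Bounds

**Theorem 3.1** *For every $k\ge2$, $\alpha_k\ge\frac{N}{4(N-1)}$.*

*Proof* Let $S$ be a uniform subset of $V$ of size $N/2$. Fix $i$, and let $a$ and $a'$ be the fractions of $A_i$ and of $V\setminus A_i$ that lie in $S$. By Fact 2.1(1, 2) and nonnegativity,
$$\mathbf E[f(S)\mid a,a']\ge a(1-a')f(A_i).$$
The mean of $a(1-a')$ equals $\Pr[x\in S,y\notin S]=\frac N{4(N-1)}$, where $x\ne y$. Apply Lemma 2.4. □

**Theorem 3.2** *For every $k\ge4$, $\alpha_k^{\rm cut}\le\frac n{4(n-1)}$.*

*Proof* Take $s$ from Lemma 2.5 and put $\epsilon=4\alpha_k^{\rm cut}-1$. An incomparable pair gives two arcs and a comparable pair gives one. Hence $c_{xy}\le-\epsilon+\operatorname{cp}(x,y)|b_x-b_y|$. By Lemma 2.6,
$$0\le\mathbf E\Big(\sum_{x\in M}s_x\Big)^2\le n-n(n-1)\epsilon .\qquad\square$$

## 4 The Tight Ratio for Many Criteria

Throughout this section $k$ is sufficiently large. Theorem 1.2 follows from Lemma 4.1 and Theorems 4.3 and 4.10.

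### 4.1 The Linear Program

**Lemma 4.1** *The program (1.1) is feasible, and $t_k=\tau-(k-2)\tau^2+O(k^2\tau^3)$.*

*Proof* A feasible $t$ is at most $1$ because $|D|\le2k$. So $\epsilon=\epsilon(t)=O(1/N)$. The Cauchy–Schwarz inequality for $\mathbf E[DW]$ then gives $t\le(1+\epsilon)/\sqrt{2m}\le2\tau$.

For $0\le t\le2\tau$, use the moments in (1.1) to define
$$v(t)=\mathbf EW^2-\frac{\mathbf E[DW]^2}{\operatorname{Var}D}=km\left(1+\epsilon-\frac{2mt^2}{1+\epsilon-2(k-2)t-2kt^2}\right).$$
Feasibility requires $v(t)\ge0$.

Conversely, suppose $v(t)\ge4$. Choose $J$ with mean $\beta(t)$. Given $J=0$, the required mean and second moment of $D$ are $o(1)$ and $2k+o(1)$. They are attained on $\{0,\pm2k\}$, with all three probabilities at least $1/(5k)$. Round $(D-\mathbf ED)\,\mathbf E[DW]/\operatorname{Var}D$ without bias to the required residue class modulo $4$. This adds variance at most $4$. Supply the missing variance by independent symmetric noise on $\{0,\pm4\lceil\sqrt{kN}\rceil\}$. The result is a feasible $W$.

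Each of the conditions $v(t)\ge0$ and $v(t)\ge4$ has the form $t^2/\tau^2+2(k-2)t\le1+O(k^2\tau^2)$. The expansion follows. □

From now until Sect. 4.5, put $t=t_k$, $\epsilon=\epsilon(t)$, $\beta=\beta(t)$ and $\alpha=(1+\epsilon)/4$. Thus $\alpha$ is the value in Theorem 1.2. Fix an optimal distribution of $(J,D,W)$.

**Lemma 4.2** *There is a polynomial*
$$\Psi(J,D,W)=(W-\lambda D-\lambda_0)^2-\psi(D)-\gamma J$$
*that is nonnegative on $\Gamma$ and vanishes on the support of the optimal distribution. Here $\lambda=\Theta(\sqrt N)$ is positive and $\deg\psi\le2$. The numbers $\lambda_0$, $\gamma$ and the coefficients of $\psi$ are $\tilde O(1)$. In particular, $W=\tilde O(\sqrt N)$ on the support.*

*Proof* The moment vector in (1.1) is affine in $t$. By optimality it is not interior to the convex hull of the vectors $(J,D,W,D^2,DW,W^2)$ over $\Gamma$. A supporting hyperplane gives a nonzero combination $\Psi$ of these monomials and $1$ that is nonnegative on $\Gamma$ and vanishes on the support. We use two observations.

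(a) If a quadratic in $D$ is nonnegative at $0,\pm2k$ and has mean at most $c$ given $J=0$, then its coefficients are $O(kc)$. This follows from the three-point distribution in Lemma 4.1, which has the same conditional moments.

(b) There are two support points with $J=0$, $|W|\le N^{2/3}$ and different values of $D$. Otherwise, by Chebyshev's inequality, $D$ would be constant outside an event of probability $\tilde O(N^{-1/3})$. This contradicts $\operatorname{Var}D\sim2k$.

Suppose the coefficient of $W^2$ is nonpositive. At each point in (b), $\Psi$ is concave in $W$, vanishes at $W$, and is nonnegative at $W\pm4$. So it vanishes identically in $W$ for two values of $D$, and therefore does not involve $W$. By (a) it is a multiple of $J$. Since $\beta>0$, it is zero, a contradiction.

We may thus scale $\Psi$ to the stated form. At the points in (b), $|W-\lambda D-\lambda_0|\le2$, so $\lambda,\lambda_0=\tilde O(N^{2/3})$. Hence every admissible $(J,D)$ has an admissible $W$ within $2$ of $\lambda D+\lambda_0$, and $\psi(D)+\gamma J\le4$. On the support,
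$$0\le(W-\lambda D-\lambda_0)^2=\psi(D)+\gamma J\le4 .$$
Observation (a), applied to $4-\psi$, bounds $\psi$. A support point with $J=1$ then bounds $\gamma$. Finally, $2kmt=\lambda\operatorname{Var}D+O(\sqrt k)$ and $|\lambda_0-2kt\lambda|\le2$, which give the remaining estimates. □

### 4.2 The Target Moments

For $s\in\{\pm1\}^V$ put $L_j=\sum_{x\in V_j}s_x$ and
$$Z=\sum_{j=1}^{k-1}L_j,\qquad U=L_1+L_{k-1},\qquad D=L_1-L_{k-1},\qquad W=\sum_{j=2}^{k-2}(2j-k)L_j .$$
The numbers $Z,U,D$ are even. The possible pairs $(U,D)$ are exactly the even pairs with
$$|U|+|D|\le2k,\qquad U\equiv D+2k\pmod4.\tag{4.1}$$
The counts $a_j=(n_j+L_j)/2$ satisfy
$$2\sum_{j=2}^{k-2}a_j=n+Z-U,\qquad4\sum_{j=2}^{k-2}ja_j=W+k(n+Z-U).\tag{4.2}$$
Under (4.1), the last expression is divisible by $4$ exactly when
$$W\equiv k(D+Z+2)\pmod 4.\tag{4.3}$$

Let $\chi_i(x)$ be $1$ on $M\cap A_i$, $-1$ on $M\setminus A_i$, and $0$ outside $M$. Then $\|\chi_i\|_2^2=n$, and $\langle\chi_i,\chi_l\rangle=-2(k-3)$ for $i\ne l$. The vector $w=\sum_i\chi_i$ satisfies $W=\langle w,s\rangle$ and $\|w\|_2^2=km$.

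Let $\zeta_x$ be $-1$ on $V_1$, $0$ on $M$, and $1$ on $V_{k-1}$. Put $K_{xy}=\operatorname{cp}(x,y)|\zeta_x-\zeta_y|$ and $K_{xx}=0$. The matrix $K$ is symmetric, and its nonzero entries are given by
$$K_{\{i\},y}=\chi_i(y)=-K_{[k]\setminus\{i\},y}\quad(y\in M),\qquad K_{\{i\},[k]\setminus\{l\}}=2-4\delta_{il}.$$
For real $u$, define a linear functional $\Lambda_u$ on polynomials of degree at most two on $\{\pm1\}^V$ by
$$\Lambda_u(1)=1,\qquad\Lambda_u(s_x)=u\zeta_x,\qquad\Lambda_u(s_xs_y)=-\epsilon+uK_{xy}\quad(x\ne y).$$
Summing entries gives
$$\begin{aligned}
&\Lambda_u(D)=-2ku,\quad\Lambda_u(W)=0,\quad\Lambda_u(DW)=2kmu,\quad\Lambda_u(W^2)=km(1+\epsilon),\\
&\Lambda_u(D^2)=2k(1+\epsilon)-4k(k-2)u,\\
&\Lambda_u(Z^2)=N(1-(N-1)\epsilon)+4k(k-2)u,\\
&\Lambda_u(ZU)=2k(1-(N-1)\epsilon)+4k(k-2)u .
\end{aligned}\tag{4.4}$$

Write $\Lambda=\Lambda_t$. Its moments of $D$ and $W$ are those in (1.1), and
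$$\Lambda(Z^2)=4\beta,\qquad\Lambda(ZU)=4k\beta,\qquad\Lambda(U^2)=2k+o(1).$$
The functional is invariant under $s_x\mapsto-s_{[k]\setminus x}$. It therefore vanishes on the product of $Z$ or $U$ with any of $1,D,W$.

By (2.1), a random set with moments $\Lambda$ satisfies
$$\alpha\le\Pr[x\in S,\ y\notin S]\le\alpha+t\qquad(x\not\subseteq y),\tag{4.5}$$
with equality on the left when $x,y\in M$.

### 4.3 Existence of a Randomized Solution

**Theorem 4.3** *For all sufficiently large $k$, $\alpha_k\ge\alpha$.*

The proof has four steps. The first three construct a distribution $\mu$ with moments exactly $\Lambda$. The fourth shows that $\mu$ satisfies the hypothesis of Lemma 2.4.

#### 4.3.1 Choosing the Level Sums

**Claim 4.4** *There is a random vector $L$ of attainable level sums with first and second moments given by $\Lambda$, such that always $|L_j|\le n_j/2$ for $2\le j\le k-2$.*

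*Proof* Draw $(J,D,W)$ from the optimal distribution. If $J=1$, let $(Z,U)=\pm(2,2k)$ with a fair sign. If $J=0$, let $Z=0$ and choose $U$ with a fair sign, subject to (4.1). The smallest choice of $|U|$ gives $\mathbf EU^2\le4+o(1)$, and the largest gives $\mathbf EU^2\sim4k^2$. A mixture gives $\mathbf EU^2=\Lambda(U^2)$. Now $Z,U,D,W$ have the required joint moments and satisfy (4.3).

For $2\le j\le k-2$, define the linear forms
$$\hat L_j=L_j-n_j\Big(\frac{Z-U}n+\frac{(2j-k)W}{km}\Big).$$
They satisfy $\sum\hat L_j=\sum j\hat L_j=0$. As a form in $s$, each has a coefficient vector that is supported on $M$, constant on levels, and orthogonal to $\mathbf 1$ and $w$. Such a vector is annihilated by $K$. Thus $\Lambda$ vanishes on the product of $\hat L_j$ with any of $1,Z,U,D,W$.

Put $j_0=\lfloor k/2\rfloor$, and call the $k-5$ indices other than $j_0,j_0+1$ *free*. Let $\Sigma=(\Lambda(\hat L_i\hat L_j))$, with $i,j$ free. We show that $\Sigma\succeq I$. For $v$ supported on the free indices, $\sum v_j\hat L_j=\sum v'_jL_j$, where $v_j-v'_j$ is affine in $j$. Hence $|v_j|\le|v_j'|+k(|v'_{j_0}|+|v'_{j_0+1}|)$. Since $n_{j_0}$ and $n_{j_0+1}$ are exponentially large,
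$$v^{\mathsf T}\Sigma v=(1+\epsilon)\sum_{j=2}^{k-2} n_j(v_j')^2\ge\sum_j v_j^2 .$$

Independently of $(Z,U,D,W)$, choose a uniform column of $(\Sigma-I)^{1/2}$ and multiply it by $\pm\sqrt{k-5}$ with a fair sign. Use it as a provisional value of the free $\hat L_j$. Then round each resulting $L_j$ independently to $n_j+2\mathbb Z$, without bias and with variance exactly one. This can be done by rounding to a neighbour and adding suitable noise from $\{0,\pm2\}$. Given $(Z,U,D,W)$, the free $\hat L_j$ now have mean zero and covariance $\Sigma$.

Determine $L_{j_0}$ and $L_{j_0+1}$ from (4.2). The two counts are integers, by (4.3) and because the indices are consecutive. All moments now agree with $\Lambda$ by linearity.

Finally, $\hat L_j=O(\sqrt{kn_j})$ for free $j$, and $\hat L_j=\tilde O(\sqrt N)$ for the other two indices. Since $n_j\ge\binom k2$ and $W=\tilde O(\sqrt N)$, we get $L_j=o(n_j)$. □

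Let $R$ be a uniform sign vector with these level sums. Then $\mathbf ER=t\zeta$.

Let $\Pi$ be the orthogonal projection that subtracts the mean on each level. Let $\mathcal E$ be the space of symmetric matrices with zero diagonal whose rows sum to zero on every level. Write $H^\circ$ for the orthogonal projection of a matrix $H$ onto $\mathcal E$.

The target matrix $C^*=(\Lambda(s_xs_y))$ is invariant under permutations of $[k]$. Averaging its entries over pairs of levels gives
$$\mathbf E[\Pi R(\Pi R)^{\mathsf T}]=(1+\epsilon)\Pi,\qquad C^*-\mathbf E[RR^{\mathsf T}]=t\,\Pi K\Pi=tK'+tK''.\tag{4.6}$$
Here $K'\in\mathcal E$ contains the blocks between $M$ and $V\setminus M$, and $K''\in\mathcal E$ contains those between $V_1$ and $V_{k-1}$. We have $\|K''\|=O(\sqrt k)$. The rows of $K'$ at $\{i\}$ and $[k]\setminus\{i\}$ are $\omega_i$ and $-\omega_i$, where $\omega_i=\chi_i-w/k$.

#### 4.3.2 Creating the Correlations by Exchanges

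We change $R$ by a biased version of the Bernoulli–Laplace exchange process.

Each $\omega_i$ sums to zero on every level, and $\langle\omega_i,\omega_l\rangle=(2^k-8)(\delta_{il}-1/k)$. So the projection onto their span is
$$P=\frac1{2^k-8}\sum_i\omega_i\omega_i^{\mathsf T},$$
whose entries are $O(k/N)$. Let $\Pi_M$ be the part of $\Pi$ acting on $M$, and let $Q=\Pi_M-P$. Put
$$\theta=\kappa\sum_i\big(R_{\{i\}}-R_{[k]\setminus\{i\}}\big)\omega_i,\qquad\kappa=(2^{k+1}-16)^{-1/2}.$$
By (4.6) and $\sum_i\omega_i=0$,
$$\mathbf E[\theta\theta^{\mathsf T}]=(1+\epsilon)P,\qquad\mathbf E[R_{\{i\}}\theta]=-\mathbf E[R_{[k]\setminus\{i\}}\theta]=(1+\epsilon)\kappa\,\omega_i.\tag{4.7}$$

A *round* with parameter $\eta$ starts from a state $s$ and fixes
$$\xi=\frac{1-\eta}{\eta}(\theta-Ps).$$
If $\|\xi\|_\infty>1/4$, the round *fails*, and we use $\xi=0$ instead. Put $z_x=L_j/n_j+\xi_x$ for $x\in V_j\subseteq M$, and $z_x=R_x$ outside $M$. On $M$, the numbers $\pi_x=(1+z_x)/2$ lie in $[1/8,7/8]$.

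Run the following Markov process for time $u_0=-\ln(1-\eta)$. In the current state $S$, elements $x\in S$ and $y\notin S$ of the same level $V_j\subseteq M$ are exchanged at rate
$$\frac{(1-\pi_x)\pi_y}{\rho_j},\qquad\rho_j=\sum_{v\in V_j\setminus S}\pi_v=\sum_{v\in V_j\cap S}(1-\pi_v)\ge\frac{n_j}{32}.$$
Level sums are preserved, and every coordinate changes at rate at most one. The drift at a state $s(u)$ is exactly $z-s(u)$. Unless the round fails, its final state $s'$ therefore satisfies
$$\mathbf E[\Pi_Ms'\mid\text{past}]=(1-\eta)(Qs+\theta).\tag{4.8}$$

Starting from $R$, perform a round with $\eta_1=N^{-1/3}$ and then one with $\eta_2=N^{-3/5}$. Call the result $R'$. The construction is invariant under permutations of $[k]$ and preserves level sums. Hence, after either round, the first moments are unchanged and the change in the second moments lies in $\mathcal E$.

**Claim 4.5** *With $t'=(1-\eta_2)(1+\epsilon)\kappa$,*
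$$\big\|\mathbf E[R'R'^{\mathsf T}]-\mathbf E[RR^{\mathsf T}]-t'K'\big\|=\tilde O(N^{-3/5}).$$

*Proof* We first bound the failure probabilities. By Hoeffding's inequality for sampling without replacement [14], all $|\langle\omega_i,R\rangle|$ are at most $k\sqrt N$, except with probability $e^{-\Omega(k^2)}$. In that case $\|\xi\|_\infty=\tilde O(N^{-1/6})$ in the first round.

During this round, $e^u\langle\omega_i,s(u)-z\rangle$ is a martingale with bounded jumps, which occur at total rate at most $N$. Its increment $I_0$ over the round thus satisfies $\mathbf Ee^{aI_0}\le e^{O(a^2\eta_1N)}$ for $|a|\le1$. So $|I_0|\le k\sqrt{\eta_1N}$, except with probability $e^{-\Omega(k^2)}$. By (4.8), the second round then starts with $\|\theta-Ps\|_\infty=\tilde O(N^{-2/3})$, and has $\|\xi\|_\infty=\tilde O(N^{-1/15})$.

The exceptional events contribute at most $N^{O(1)}e^{-\Omega(k^2)}$ to the estimates below. We omit these terms.

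The block of second moments on $V\setminus M$ does not change. At the start of either round, $Qs$ has mean zero given the coordinates outside $M$. So (4.7) and (4.8) give exactly the blocks $t'K'$.

For the block on $M$, put
$$\Xi(s)=\mathbf E[\Pi_Ms(\Pi_Ms)^{\mathsf T}]-(1+\epsilon)\Pi_M\in\mathcal E .$$
Then $\Xi(R)=0$. Let $C=\mathbf E\operatorname{Cov}(s'\mid\text{past})$. By (4.7) and (4.8),
$$\Xi(s')=(1-\eta)^2Q\,\Xi(s)\,Q-(2\eta-\eta^2)(1+\epsilon)\Pi_M+C .$$
The space $\mathcal E$ is orthogonal to diagonal matrices and to matrices that are constant on each block $V_i\times V_j$. Projecting onto it gives
$$\|\Xi(s')\|\le\|\Xi(s)\|+\|C^\circ\|.$$

Within a round the levels evolve independently, so $C$ is block diagonal. For distinct $x,y\in V_j$, let $r_{xy}(u)\le32/n_j$ be their exchange rate at time $u$. An exchange changes $s_x$ and $s_y$ by amounts whose product is $-4$. Together with the linear drift, this gives
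$$C_{xy}=-4\int_0^{u_0}e^{-2(u_0-u)}\,\mathbf Er_{xy}(u)\,du .$$
In the second round, it follows that $\|C^\circ\|=O(\sqrt k\,\eta_2)$.

Consider the first round. The coordinates $x,y$ change with probability $O(\eta_1)$, and the expected absolute change of $\rho_j$ is $O(\eta_1n_j)$. Hence $\mathbf Er_{xy}(u)=\mathbf Er_{xy}(0)+O(\eta_1/n_j)$. On the event $R_x=1$, $R_y=-1$, a Taylor expansion in $\xi$ gives
$$n_jr_{xy}(0)=1+a\xi_x+a'\xi_y+\frac{a''}{n_j}\sum_{v\in V_j}\mathbf 1[R_v=-1]\,\xi_v+\tilde O(N^{-1/3}),$$
where $a,a',a''$ are bounded and depend only on $L$.

Condition on $L$ and on at most three coordinates in $V_j$. Then $\theta$ has mean zero. The mean of $R$ differs from a vector constant on levels in at most three coordinates. So each $\xi_v$ has conditional mean $O(k/(N\eta_1))=\tilde O(N^{-2/3})$. Therefore
$$n_j\,\mathbf Er_{xy}(u)=\Pr[R_x\ne R_y]+\tilde O(N^{-1/3})=\tfrac12(1+\epsilon)+\tilde O(N^{-1/3}).$$
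The off-diagonal entries of $C$ on $V_j$ are thus constant up to $\tilde O(N^{-2/3}/n_j)$. Hence $\|C^\circ\|=\tilde O(N^{-2/3})$ in the first round. □

#### 4.3.3 Making the Moments Exact

**Claim 4.6** *For every $H\in\mathcal E$ there is a function $\phi$ with $\max|\phi|=O(\|H\|)$ such that*
$$\mathbf E\phi(R)=0,\qquad\mathbf E[\phi(R)R]=0,\qquad\mathbf E[\phi(R)RR^{\mathsf T}]=H .$$

*Proof* Let $\varphi(s)$ be $s^{\mathsf T}as$ plus an affine function, where $a$ is symmetric with zero diagonal. It suffices to prove
$$\mathbf E|\varphi(R)|=\Omega(\|a^\circ\|).\tag{4.9}$$
Indeed, $\varphi\mapsto\langle a,H\rangle$ is then a well-defined functional of norm $O(\|H\|)$ on a subspace of $L^1$. Its Hahn–Banach extension is represented by the required $\phi$.

We have $\mathbf EL_1^2,\mathbf EL_{k-1}^2\le k$. So with probability $1-O(1/k)$, all levels satisfy $|L_j|\le n_j/2$. Condition on such an $L$, and generate $R$ as follows. Choose $\lfloor n_j/4\rfloor$ disjoint ordered pairs uniformly in each level. Fill the other positions uniformly with sum $L_j$. Give each pair the values $(1,-1)$ or $(-1,1)$ according to an independent fair sign.

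For a pair $p=(x,x')$, let $d_p=\mathbf 1_x-\mathbf 1_{x'}$. For distinct pairs $p,p'$, the matrix $d_pd_{p'}^{\mathsf T}+d_{p'}d_p^{\mathsf T}$ lies in $\mathcal E$. So the product of their signs has coefficient $2d_p^{\mathsf T}a^\circ d_{p'}$ in $\varphi$. Put
$$T=\sum_{p\ne p'}(d_p^{\mathsf T}a^\circ d_{p'})^2 .$$
A polynomial of degree at most two in independent fair signs has $L^2$ norm at most $e^2$ times its $L^1$ norm [16, Theorem 9.22]. Hence the conditional mean of $|\varphi(R)|$ is $\Omega(\mathbf E\sqrt T)$.

The matrices $d_pd_{p'}^{\mathsf T}/2$ are orthonormal, so $T\le4\|a^\circ\|^2$. For a lower bound, expand the mean of
$$(a^\circ_{xy}-a^\circ_{xy'}-a^\circ_{x'y}+a^\circ_{x'y'})^2 .$$
Because the rows sum to zero on levels, two of these entries sharing an index have nonpositive mean product. Two with no common index have nonnegative mean product. So the mean is at least four times the mean square of the off-diagonal entries in the block. Summing gives $\mathbf ET=\Omega(\|a^\circ\|^2)$. Since $T\le2\|a^\circ\|\sqrt T$, this proves (4.9). □

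Put $\delta=1-t/t'$. By Lemma 4.1,
$$\delta=(k-2)\tau+O(N^{-3/5})\sim k\tau .$$
By (4.6) and Claim 4.5, the matrix
$$H=C^*-(1-\delta)\mathbf E[R'R'^{\mathsf T}]-\delta\,\mathbf E[RR^{\mathsf T}]\in\mathcal E$$
has norm $O(\sqrt k\,\tau)=o(\delta)$. Take $\phi$ from Claim 4.6, so that $|\phi|\le\delta$. Then
$$\mu(s)=(1-\delta)\Pr[R'=s]+(\delta+\phi(s))\Pr[R=s]$$
is a probability distribution with moments exactly $\Lambda$.

#### 4.3.4 From Moments to Submodular Functions

Fix $i$ and a nonnegative submodular $f$ on $2^V$. Put $A=A_i$ and $B=V\setminus A$. Let $Y$ be the span of the indicators of all sets $A_l\cap V_j$, so that $\dim Y\le k^2$. It contains the vectors constant on levels, the $\omega_l$, and all vectors supported outside $M$. In particular, it contains the vector $z$ of each round.

Apply Lemma 2.3 with the restrictions $Y_A,Y_B$ of $Y$, and put $G=F-h$. Then
$$|G(p,q)|=\tilde O(\Delta)\quad\text{if }p\in Y_A,\text{ or }\|p\|_2\le1,\text{ or }q\in Y_B.\tag{4.10}$$
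So the affine part of every $G(\cdot,q)$ has a coefficient vector of Euclidean norm $\tilde O(\Delta)$. In particular, changing one coordinate in $A$ changes $G$ by $\tilde O(\Delta)$.

**Claim 4.7** *We have $\mathbf E|G(R)|=\tilde O(\Delta)$ and $\mathbf EG(R)\ge G(0)-o(\Delta)$.*

*Proof* Given $L$ and $R_B$, the vector $R_A$ has its mean in $Y_A$ and covariance at most $2I$. With (4.10) and the coefficient bound, this proves the first assertion.

Call the sets $A\cap V_j$ and $B\cap V_j$ *cells*, and let $y_c$ be the mean of $R$ on a cell $c$. Regard $G$, restricted to vectors constant on cells, as a function of the cell variables. By Fact 2.1(2), and since $h$ is bi-affine, $\mathbf EG(R)\ge\mathbf EG(y)$.

Let $h'$ be the bi-affine function of the cell variables that agrees with $G$ whenever each of its two arguments is zero or a coordinate vector. By (4.10), its coefficients are $\tilde O(\Delta)$. Both $\mathbf Ey_c$ and $\mathbf E[y_cy_{c'}]$, for $c\ne c'$, are $O(t)$. So $\mathbf Eh'(y)=G(0)+o(\Delta)$.

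The function $G'=G-h'$ is concave in each cell variable. Applying Lemma 2.3(i) in each argument gives
$$|G'(y)|=O\big(\Delta(1+\|y\|_1)^2\big).$$
Exactly two cells are singletons, one in $A$ and one in $B$. When all other variables vanish, $G'$ is bi-affine in these two, and hence zero.

Independently for each $c$, replace $y_c$ by its sign with probability $|y_c|$, and by $0$ otherwise. By concavity, this does not increase $\mathbf EG'$. If $I_1$ is the number of non-singleton cells that receive a nonzero value, it follows that $\mathbf EG'(y)\ge-O(\Delta)\,\mathbf EI_1^2$.

Distinct coordinates in one level have mean product $-\epsilon<0$, so $\mathbf Ey_c^2\le1/|c|$. The cell sizes are binomial coefficients $\binom{k-1}j$, and $\sum|c|^{-1/2}=O(k^{-1/2})$ over the non-singleton cells. Summing over these cells,
$$\mathbf EI_1^2\le\mathbf E\sum|y_c|+\mathbf E\Big(\sum|y_c|\Big)^2=O(k^{-1/2}).\qquad\square$$

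**Claim 4.8** *We have $\mathbf E_\mu G\ge G(0)-o(\Delta)$.*

*Proof* Let $\mathcal L$ be the generator in either round. We show that at every state
$$\mathcal LG(s)\ge-2G(s)-\tilde O(\Delta).\tag{4.11}$$
Split the effect of a jump from $s$ to $s'$ as
$$[G(s'_A,s_B)-G(s_A,s_B)]+[G(s'_A,s'_B)-G(s'_A,s_B)].$$

Let $\ell$ be the affine part of $G(\cdot,s_B)$. By the drift formula and Lemma 2.2, the first brackets contribute at least $\ell(z_A)-\ell(s_A)-2\Delta$. Since $z_A\in Y_A$, this is at least $-G(s)-\tilde O(\Delta)$.

Group the nonzero second brackets by $p=s'_A$, and let $\ell^p$ be the affine part of $G(p,\cdot)$. Either $p=s_A$, or $p$ differs from $s_A$ in one coordinate $x\in V_j$. In the latter group, every coordinate of $B$ changes at rate at most $32/n_j$. By Lemma 2.2, the submodular remainders of all groups contribute at least $-O(k\Delta)$.

The affine function $\ell^p-\ell^{s_A}$ is $\tilde O(\Delta)$ on the whole cube. So the absolute values of its coefficients sum to $\tilde O(\Delta)$. Replacing $\ell^p$ by $\ell^{s_A}$ thus costs $\tilde O(\Delta/n_j)$ for each $x\in V_j$, and $\tilde O(\Delta)$ in total. After the replacement, the affine parts contribute
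$$\ell^{s_A}(z_B)-\ell^{s_A}(s_B)\ge-G(s)-\tilde O(\Delta),$$
because $z_B\in Y_B$. This proves (4.11).

The two rounds last for a total time $u_1=O(N^{-1/3})$. By (4.11) and Claim 4.7,
$$\mathbf EG(R')\ge e^{-2u_1}\mathbf EG(R)-\tilde O(u_1\Delta)\ge G(0)-o(\Delta).$$
Finally, $|\phi|\le\delta=\tilde O(N^{-1/2})$, while $|G(0)|$ and $\mathbf E|G(R)|$ are $\tilde O(\Delta)$. The claim follows from the definition of $\mu$. □

Let $\bar G$ be the average of $G$ over the four sets $\emptyset,A,B,V$. As $h$ is bi-affine, $G(0)-\bar G=\sigma$.

**Claim 4.9** *There is a distribution $\nu$ that gives the set $A$ probability at least $\alpha$, agrees with $\mu$ on all bi-affine functions, and satisfies $\mathbf E_\nu G=\bar G+o(\Delta)$.*

*Proof* Encode $S$ by the pair $(S\cap A,B\setminus S)$. For $x\in A$ and $y\in B$, write
$$\mu(x\in S,\ y\notin S)=\alpha+d_{xy}.$$
By (4.5), $0\le d_{xy}\le t$, and $d_{xy}=0$ if $x,y\in M$.

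Any nonnegative vector $v$ is the vector of marginals of a measure on its upper level sets. That measure has total mass $\max v$ and gives mass $\min v$ to the full set. Use such measures to build $\nu$ as follows.

1. Put mass $\alpha$ on the pair $(A,B)$, which encodes the set $A$.
2. For each $x\in A\setminus M$, realize $(d_{xy})_{y\in B}$ on pairs $(\{x\},T)$.
3. For each $y\in B\setminus M$, realize $(d_{xy})_{x\in A\cap M}$ on pairs $(T,\{y\})$.
4. The joint marginals between $A$ and $B$ are now correct, and each single marginal falls short by $1/4+O(kt)$. Supply these deficits on pairs $(T,\emptyset)$ and $(\emptyset,T)$.
5. Put the remaining mass, which is $1/4+O(kt)$, on $(\emptyset,\emptyset)$.

Each of the sets $\emptyset,A,B,V$ has probability $1/4+O(kt)$. Every point of the support is covered by (4.10). Hence $\mathbf E_\nu G=\bar G+\tilde O(t\Delta)$. □

*Proof of Theorem 4.3* By Claims 4.8 and 4.9, and since $\Delta=16\sigma$,
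$$\mathbf E_\mu f-\mathbf E_\nu f=\mathbf E_\mu G-\mathbf E_\nu G\ge(1-o(1))\,\sigma\ge0 .$$
The term $o(1)$ does not depend on $f$ or $i$. Nonnegativity gives $\mathbf E_\nu f\ge\alpha f(A)$. Lemma 2.4 completes the proof. □

### 4.4 Non-existence of a Better Solution

**Theorem 4.10** *For all sufficiently large $k$, $\alpha_k^{\rm cut}\le\alpha$.*

*Proof* We use two quadratic polynomials on $\{\pm1\}^V$:
$$\Phi=Z(Z-U/k),\qquad\Psi^*=\Psi(Z^2/4,D,W),$$
with $\Psi$ from Lemma 4.2. By Sect. 4.2, $\Lambda(\Phi)=\Lambda(\Psi^*)=0$.

If $Z=0$ or $(Z,U)=\pm(2,2k)$, then $\Phi=0$. In this case $(Z^2/4,D,W)\in\Gamma$ by (4.1) and (4.3), so $\Psi^*\ge0$. In every other case $|Z|\ge2$ and $\Phi\ge Z^2/k$, because $Z,U$ are even and $|U|\le2k$. With the bounds on $\psi$ and $\gamma$, we obtain at every sign vector
$$\Phi\ge0,\qquad\Psi^*\ge-\tilde O(1)\,\Phi.\tag{4.12}$$

Suppose $\alpha_k^{\rm cut}>\alpha$, and take $s$ from Lemma 2.5. Then
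$$b_x-b_y-c_{xy}>\epsilon\qquad(x\not\subseteq y).\tag{4.13}$$
Let $u$ be the value of $b$ on $V_{k-1}$. The vector $d=b-u\zeta$ is supported on $M$ and sums to zero. For $x\ne y$ put $H_{xy}=c_{xy}-\Lambda_u(s_xs_y)$, and define the symmetric array
$$\bar H_{xy}=\begin{cases}\operatorname{cp}(x,y)\,|d_x-d_y|,&\zeta_x=\zeta_y,\\ \operatorname{cp}(x,y)\,(d_x-d_y),&\zeta_x>\zeta_y.\end{cases}$$
Then $H_{xy}<\bar H_{xy}$. In the first case this follows as in Theorem 3.2. In the second, apply (4.13) to $(x,y)$ if the sets are comparable, and to $(y,x)$ otherwise.

Put
$$\varsigma=N\|d\|_1+\sum_{x\ne y}(\bar H_{xy}-H_{xy})>0 .$$
Since $|\bar H_{xy}|\le|d_x|+|d_y|$,
$$\|d\|_1+\sum_{x\ne y}|H_{xy}|\le3\varsigma.\tag{4.14}$$

Write $\Phi$ as a symmetric quadratic form. Its coefficients lie in $[1/2,1]$ and equal $1$ on $M\times M$. As $d$ has mean zero on $M$, Lemma 2.6 shows that the $\bar H_{xy}$ on $M\times M$ sum to at most $-\frac n3\|d\|_1$. The absolute values of the other $\bar H_{xy}$ sum to at most $4k\|d\|_1$. By (4.4),
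$$0\le\mathbf E\Phi\le\Lambda_u(\Phi)-\frac\varsigma4=4(k-1)(k-2)(u-t)-\frac\varsigma4 .$$
Hence $u>t$, and both $\varsigma$ and $\mathbf E\Phi$ are $O(k^2)(u-t)$.

By (4.4) and Lemma 4.2, the slope of $\Lambda_u(\Psi^*)$ in $u$ is $-4\lambda km+\tilde O(N)=-\Omega(N^{3/2})$. As a polynomial in $s$, $\Psi^*$ has coefficients $\tilde O(N)$. So (4.14) gives
$$\mathbf E\Psi^*\le\Lambda_u(\Psi^*)+\tilde O(N)\,\varsigma\le-\Omega(N^{3/2})(u-t).$$
But (4.12) gives $\mathbf E\Psi^*\ge-\tilde O(1)(u-t)$. This is a contradiction for large $k$. □

### 4.5 Solving the Program for Odd $k$

Here $t$ is again a variable. For odd $k$, choose $\iota\in\{\pm1\}$ with $\iota\equiv-k\pmod4$. Put
$$a=2^{(k+1)/2}+k-2,\qquad c=2k+3(k-2)^2,\qquad y=1+\epsilon(t)-at,$$
and define three affine functions of $t$:
$$\begin{aligned}
m_1&=k(\epsilon(t)-y),\qquad m_2=-\tfrac k2(ay+ct),\\
m_3&=k\big[(a^2-(k-2)a-c)\,y+\tfrac c2(1+\epsilon(t))-k\epsilon(t)\big].
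\end{aligned}$$

**Proposition 4.11** *For all sufficiently large odd $k$, $t_k$ is the unique solution of*
$$m_1+m_2+(k-2)m_3=(k-2+\iota)\,\beta(t).\tag{4.15}$$

*Proof* Put $d=D/2$ and $\ell=W-k-ad$. Using $a^2-2(k-2)a=2m+2k+c$, the moments (1.1) give $\mathbf E\ell=m_1$, $\mathbf E[\ell d]=m_2$ and $\mathbf E\ell^2=m_3$.

On $\Gamma$ we have $\ell\equiv k(1-d)\pmod 4$ if $J=0$, and $\ell\equiv\iota\pmod4$ if $J=1$. Thus, for $J=0$, the value $\ell=1$ forces $d\ge1-k$, and $\ell=-1$ forces $d\le k-3$. With $|d|\le k$, this shows that on $\Gamma$
$$\ell\big((k-2)\ell+d+1\big)-(k-2+\iota)J\ge0.\tag{4.16}$$
The mean of this expression is the difference of the two sides of (4.15). It is affine in $t$, with slope asymptotic to $-k^2a^3$. So $t_k$ is at most the root of (4.15).

At the root, $y\sim-c/(2a^2)$ and $t\sim1/a$. Hence $m_1=O(k^3/a^2)$, $m_2\sim-3k^3/(4a)$ and $\beta(t)\sim k/a$. Put mass $\beta(t)$ on $(J,d,\ell)=(1,0,\iota)$. Put masses $p_+$ on $(0,1-k,1)$ and $p_-$ on $(0,k-3,-1)$, where
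$$p_+-p_-=m_1-\iota\beta(t),\qquad(k-1)p_++(k-3)p_-=-m_2 .$$
Both masses are asymptotic to $3k^2/(8a)$, and so are positive.

Place the remaining mass on points with $J=\ell=0$ and $d\equiv1\pmod4$. There $d$ must have a prescribed mean $o(1)$ and second moment $k/2+o(1)$. These are attained by mixing a distribution on $\{-3,1\}$ with one on the two extreme admissible values.

All the chosen points give equality in (4.16), so (4.15) forces $\mathbf E\ell^2=m_3$. All moments in (1.1) are therefore matched, and the root is feasible. □

## 5 Concluding Remarks

For sufficiently many criteria, the asymmetric case now has an exact ratio, and directed cuts are extremal. The optimal distribution depends only on the sets $S_1^*,\dots,S_k^*$.

Two questions remain. The first is to make $k_0$ explicit and small, since our proof gives only its existence. The second is whether $\alpha_k=\alpha_k^{\rm cut}$ for every $k$. For $k=4$, Theorem 3.1 and the instance in [10] leave $7/26\le\alpha_4\le185/674$.
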